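# Heavy-Tailed Linear Bandits: One-Pass Huber Regression with One Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit stochastic linear bandits whose noise has only a finite $(1+\epsilon)$-th moment. Wang, Zhang, Zhao and Zhou (2025) showed that their one-pass algorithm Hvt-UCB has regret $\widetilde{\mathcal O}\big(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{\sum_t\nu_t^2}+dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\big)$, where $d$ is the dimension, $T$ is the horizon and $\nu_t^{1+\epsilon}$ is the noise moment in round $t$. Their proof introduces an auxiliary loss, splits the estimation error into several sums, and imports three heavy-tailed concentration results. We give a short, self-contained proof for the same algorithm with the same parameters. A two-case scalar inequality turns the exponential of the squared estimation error into a supermartingale, and Markov's inequality gives the confidence set.

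## 1. Introduction

In a stochastic linear bandit, playing an arm $X_t\in\mathbb R^d$ yields the reward

$$r_t=X_t^\top\theta_*+\eta_t, \tag{1}$$

where $\theta_*$ is unknown. In the heavy-tailed version, the centered noise $\eta_t$ is only known to have a moment of order $1+\epsilon$, for some $\epsilon\in(0,1]$.

Huang et al. (2023) used adaptive Huber regression to obtain a regret bound that scales with the noise level of each round. Their estimator is refitted to the whole history after every observation. Wang et al. (2025) reached the same bound with Hvt-UCB, which takes one online mirror descent (OMD) step per round. The update is simple, but its analysis occupies a long appendix and also depends on the concentration theory developed for the batch estimator. This raises a question: *can the one-pass estimator be analyzed directly from its recursion?*

**Our Results.** We prove the confidence bound (Lemma 1), the regret bound (Theorem 1) and its worst-case form (Corollary 1) of Wang et al. (2025) from first principles. We add no assumption and change no constant in the algorithm. Table 1 compares the two proofs.

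*Table 1. Ingredients of the confidence bound for Hvt-UCB.*

| | Wang et al. (2025) | This paper |
|---|---|---|
| Auxiliary loss | denoised Huber loss | none |
| Random quantities controlled | clipped squares, outlier count, self-normalized sum | the squared error itself |
| Concentration tools | Lemma C.5, Eq. (C.12) and Lemma C.2 of Huang et al. (2023) | Markov's inequality |

**Key Challenges and Techniques.** Clipping makes the update biased and nonlinear in the noise. If the error recursion is summed first, each of these effects leaves a random sum that needs its own tail bound. We exponentiate before summing and use two facts. *(i) Small noise:* the update is an unclipped step for the squared loss, so the increase of the squared error is at most a linear plus a quadratic term in the noise. *(ii) Large noise:* clipping caps the increase. In both cases the exponential of the rescaled increase lies below the same function $1+Ay+2|y|^{1+\epsilon}$ of the rescaled noise $y$. The noise assumptions bound the mean of this function at once.

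## 2. Related Work

**Heavy-Tailed Bandits.** Bubeck et al. (2013) studied multi-armed bandits under a $(1+\epsilon)$-th moment condition. For linear bandits, Shao et al. (2018) obtained regret $\widetilde{\mathcal O}(dT^{1/(1+\epsilon)})$, and Tajdini et al. (2025) sharpened the dependence of the minimax bounds on $d$. Moment-aware bounds based on Huber-type regression are due to Li and Sun (2024) for $\epsilon=1$ and to Huang et al. (2023) in general. The threshold schedule of Hvt-UCB comes from the latter paper, as does the Hölder calculation that we redo in Lemma 2.

**One-Pass Bandit Learning.** Our starting inequality (6) is the usual one for the online Newton step (Hazan et al., 2007), which Zhang et al. (2016) used to build confidence sets. From Wang et al. (2025) we take the algorithm, the observation that its normalization keeps the prediction error below half the threshold, and the split of the noise at that level. The passage from confidence to regret also follows their version of the argument of Abbasi-Yadkori et al. (2011). Hvt-UCB has since been extended to corrupted rewards (Tani and Futami, 2026) and to generalized linear rewards (Zheng et al., 2026a,b). The analyses of Tani and Futami (2026) and Zheng et al. (2026b) retain the denoised loss and bound the resulting sums separately.

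**Exponential Supermartingales.** Exponentiating a Lyapunov function is classical (Hajek, 1982). Moment generating function arguments were developed for stochastic mirror descent by Liu et al. (2023) and for clipped gradient methods by Nguyen et al. (2023). Majorants of the form $1+y+C|y|^p$ are due to Catoni (2012) for $p=2$ and to Chen et al. (2021) for $p<2$; Wang and Ramdas (2023) use them in supermartingales. Our contribution is to show that such a majorant holds for the entire one-step change in the squared error of Hvt-UCB.

## 3. One-Pass Heavy-Tailed Linear Bandits

This section fixes the model, recalls the existing proof, and states the algorithm with its guarantees.

### 3.1 Problem Setup

In round $t\in[T]$ the learner picks $X_t$ from a set $\mathcal X_t\subseteq\mathbb R^d$. It then observes the reward (1) and a number $\nu_t\ge0$. There is a filtration $(\mathcal F_t)_{t\ge0}$ such that $X_t$ and $\nu_t$ are $\mathcal F_{t-1}$-measurable, $\eta_t$ is $\mathcal F_t$-measurable, and

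$$\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[|\eta_t|^{p}\mid\mathcal F_{t-1}]\le\nu_t^{p},\qquad p\triangleq1+\epsilon\in(1,2].$$

The regret is $\mathrm{Reg}_T=\sum_{t=1}^T\big(\max_{\mathbf x\in\mathcal X_t}\mathbf x^\top\theta_*-X_t^\top\theta_*\big)$.

**Assumption 1 (Boundedness).** Every arm has Euclidean norm at most $L$, and $\theta_*\in\Theta\triangleq\{\theta:\|\theta\|_2\le S\}$.

We write $\|v\|_V=\sqrt{v^\top Vv}$. As in Wang et al. (2025), $\widetilde{\mathcal O}$ hides logarithmic factors and treats $L$ and $S$ as constants.

### 3.2 Reviewing Previous Efforts

Wang et al. (2025) apply Taylor's formula to a noise-free copy of the Huber loss. This bounds the squared error by a stability term, a generalization gap and a negative term. The first two are each split again. Three of the four pieces are then controlled by results of Huang et al. (2023): a bound on a sum of clipped squares, a bound on the number of outliers, and a self-normalized inequality. The leftover terms are cancelled against the negative term, and an induction closes the argument. We use none of these lemmas.

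### 3.3 Hvt-UCB and Its Guarantees

Fix $\lambda,\sigma_{\min}>0$ and $\delta\in(0,1/4)$. Define

$$a=\frac1p-\frac12=\frac{1-\epsilon}{2(1+\epsilon)},\qquad \Lambda=\log\frac{2T^2}{\delta},\qquad \kappa=d\log\Big(1+\frac{L^2T}{4\sigma_{\min}^2\lambda d}\Big),$$

and, for $t\ge1$,

$$\tau_0=\frac{\sqrt{2\kappa}\,(\log 3T)^a}{\Lambda^{1/p}},\qquad c_t=\tau_0t^a,\qquad \beta_0=\sqrt{\lambda(2+4S^2)},\qquad \beta_t=\beta_0+107\Lambda c_t .$$

**Algorithm 1 (Hvt-UCB; Wang et al., 2025).** Start from $V_0=\lambda I$ and $\hat\theta_1=0$. For $t=1,\dots,T$:

1. Play $X_t\in\arg\max_{\mathbf x\in\mathcal X_t}\big\{\mathbf x^\top\hat\theta_t+\beta_{t-1}\|\mathbf x\|_{V_{t-1}^{-1}}\big\}$, and observe $r_t$ and $\nu_t$.
2. Set
$$\sigma_t=\max\Big\{\nu_t,\ \sigma_{\min},\ \sqrt{\beta_{t-1}/c_t}\,\|X_t\|_{V_{t-1}^{-1}}\Big\}, \tag{2}$$
$$x_t=\frac{X_t}{\sigma_t},\qquad w_t=\frac12\|x_t\|_{V_{t-1}^{-1}},\qquad h_t=\frac{w_t}{\sqrt{1+w_t^2}},\qquad \tau_t=\frac{c_t}{h_t}.$$
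3. Let $g_t$ be the residual $(r_t-X_t^\top\hat\theta_t)/\sigma_t$ clipped to $[-\tau_t,\tau_t]$. Update
$$V_t=V_{t-1}+\tfrac14x_tx_t^\top,\qquad \hat\theta_{t+1}=\arg\min_{\theta\in\Theta}\big\|\theta-(\hat\theta_t+g_tV_t^{-1}x_t)\big\|_{V_t}. \tag{3}$$

The gradient of the Huber loss at $\hat\theta_t$ is $-g_tx_t$. Thus (3) is the projected form of the OMD step given by Wang et al., with their step size $\alpha=4$ substituted. If $X_t=0$, the state does not change, and we read $\tau_t=\infty$ and $\tau_t^{-p}=0$.

**Lemma 1 (Estimation error).** *With probability at least $1-\delta$, we have $\|\hat\theta_{t+1}-\theta_*\|_{V_t}\le\beta_t$ for all $0\le t\le T$.*

The original lemma has the same radius and failure probability $4\delta$. Section 4 outlines the proof, and Appendix A gives it in full.

**Theorem 1.** *Let $\lambda=d$, $\sigma_{\min}=1/\sqrt T$ and $\delta=1/(8T)$. With probability at least $1-1/T$, Hvt-UCB satisfies*

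$$\mathrm{Reg}_T\le\widetilde{\mathcal O}\Bigg(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{\sum_{t=1}^T\nu_t^2}+dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\Bigg).$$

**Corollary 1.** *Suppose that only a constant $\nu$ with $\mathbb E[|\eta_t|^p\mid\mathcal F_{t-1}]\le\nu^p$ is known, and use it in (2). With the parameters of Theorem 1, $\mathrm{Reg}_T\le\widetilde{\mathcal O}\big(dT^{\frac1{1+\epsilon}}\big)$ with probability at least $1-1/T$.*

Both statements are proved in Appendix B.

## 4. Analysis Sketch

We track a single quantity,

$$\Phi_t\triangleq\|\hat\theta_{t+1}-\theta_*\|_{V_t}^2 .$$

To bound the probability that the confidence set first fails at time $n$, we measure $\Phi_t$ in units of $K=20c_n\beta_n$.

**One round.** Up to the first failure, a round raises $\Phi_t/K$ by at most $1/4$, whatever the noise. Let $y=\eta_t/(\sigma_t\tau_t)$. If $t\ge2$ and $|y|\le1/2$, the raise is also at most $Ay+y^2/4$, where $A$ is $\mathcal F_{t-1}$-measurable and $|A|\le1/4$. The two bounds combine into

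$$e^{(\Phi_t-\Phi_{t-1})/K}\le1+Ay+2|y|^p. \tag{4}$$

The right side has conditional mean at most $1+2\tau_t^{-p}$.

**All rounds.** The thresholds satisfy $\sum_t\tau_t^{-p}\le\Lambda$ on every sample path. Hence the exponential moment grows by a factor of order $e^{2\Lambda}$ at most. A failure at time $n$ requires $\Phi_t/K$ to grow by $5\Lambda$, so it has probability $\mathcal O(e^{-3\Lambda})$.

## 5. Discussion

The proof of Lemma 1 does not use the arm selection rule, so the lemma holds for any predictable sequence of bounded arms. The projection enters only through the fact that it does not increase the distance to $\theta_*$. All three statements therefore remain true if the projection is omitted, in which case an update costs $\mathcal O(d^2)$ operations.

The first round needs separate care. Since $\beta_0$ lacks the term $107\Lambda c_t$, rule (2) does not force $w_1$ to be small for all values of the parameters. The worst-case bound that handles large noise covers this round as well.

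## 6. Conclusion

The regret bound of Hvt-UCB follows from the scalar inequality (4), a log-determinant bound and optimism. The algorithm and the rate are those of Wang et al. (2025). What is new is the proof of the confidence bound, in which one supermartingale replaces the error decomposition and the three concentration results behind it.

## Appendix A. Estimation Error Analysis

The sequences $c_t$ and $\beta_t$ are deterministic and nondecreasing, and $\Lambda\ge1$. We will use

$$c_t\le\beta_t/100,\qquad 4w_t^2\beta_{t-1}\le c_t,\qquad 4w_t^2\le1\ \text{ if }t\ge2. \tag{5}$$

The first inequality follows from the definition of $\beta_t$, and the second from (2). The third follows from the second, because $c_t\le2c_{t-1}\le\beta_{t-1}$ for $t\ge2$.

### A.1 Useful Lemmas

**Lemma 2 (Potential).** *On every sample path, $\sum_{t=1}^Th_t^2\le\kappa$ and $\sum_{t=1}^T\tau_t^{-p}\le\Lambda$.*

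**Lemma 3 (One round).** *Let $t\in[T]$, let $K\ge20c_t\beta_t$ be a constant, and put $D_t=(\Phi_t-\Phi_{t-1})/K$. On the event $\{\Phi_{t-1}\le\beta_{t-1}^2\}$:*

*(a) $D_t\le1/4$;*

*(b) if $t\ge2$, then $\mathbb E[e^{D_t}\mid\mathcal F_{t-1}]\le\exp(2\tau_t^{-p})$.*

### A.2 Proof of Lemma 2

We have $\det V_t=(1+w_t^2)\det V_{t-1}$ and $h_t^2\le\log(1+w_t^2)$. By the AM–GM inequality for the eigenvalues of $V_T$, and since $\|x_t\|_2\le L/\sigma_{\min}$,

$$\sum_{t=1}^Th_t^2\le\log\frac{\det V_T}{\lambda^d}\le d\log\frac{\operatorname{tr}V_T}{\lambda d}\le\kappa .$$

Since $ap=1-p/2$ and $\sum_{t\le T}1/t\le\log3T$, Hölder's inequality gives

$$\sum_{t=1}^T\tau_t^{-p}=\tau_0^{-p}\sum_{t=1}^T(h_t^2)^{p/2}(1/t)^{1-p/2}\le\tau_0^{-p}\kappa^{p/2}(\log3T)^{1-p/2}=2^{-p/2}\Lambda.\qquad\square$$

### A.3 Proof of Lemma 3

If $X_t=0$, then $D_t=0$ and both claims hold. Otherwise, drop the index $t$ from $x,w,h,\tau,g$, and set

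$$u=x^\top(\hat\theta_t-\theta_*),\qquad \xi=\eta_t/\sigma_t .$$

Then $g$ is $\xi-u$ clipped to $[-\tau,\tau]$. The identity $V_tV_{t-1}^{-1}x=(1+w^2)x$ shows that $\|x\|_{V_t^{-1}}^2=4h^2$. The projection in (3) does not increase the $V_t$-distance to $\theta_*\in\Theta$, so

$$\Phi_t\le\|\hat\theta_t-\theta_*+gV_t^{-1}x\|_{V_t}^2=\Phi_{t-1}+\tfrac14u^2+2ug+4h^2g^2. \tag{6}$$

On the given event, Cauchy–Schwarz yields $|u|\le2w\beta_{t-1}$. By (5),

$$|u|\le\frac{c_t}{2w}\le\frac\tau2,\qquad |u|\tau\le2c_t\beta_{t-1}(1+w^2)\le2c_t\beta_{t-1}+\frac{c_t^2}{2}\le2.1\,c_t\beta_t. \tag{7}$$

**Part (a).** Insert $|g|\le\tau$, $h\tau=c_t$ and (7) into (6):

$$\Phi_t-\Phi_{t-1}\le\tfrac{17}{8}|u|\tau+4c_t^2\le5c_t\beta_t\le K/4 .$$

**Part (b).** Now $4h^2\le4w^2\le1$ by (5). Put $y=\xi/\tau$ and $A=2(1-4h^2)u\tau/K$, so that $|A|\le1/4$ by (7). We prove (4), namely $e^{D_t}\le1+Ay+2|y|^p$.

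*Case $|y|\le1/2$.* By (7) we have $|\xi-u|\le\tau$, so $g=\xi-u$. Then (6) reads

$$\Phi_t-\Phi_{t-1}\le-\big(\tfrac74-4h^2\big)u^2+2(1-4h^2)u\xi+4h^2\xi^2 .$$

The first term is nonpositive, the second equals $KAy$, and the third equals $4c_t^2y^2\le Ky^2/4$. Hence $D_t\le s\triangleq Ay+y^2/4$, where $|s|\le|y|/2$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$e^{D_t}\le1+Ay+y^2/2\le1+Ay+2|y|^p .$$

*Case $|y|>1/2$.* Here $2|y|^p\ge|y|$, so part (a) gives

$$1+Ay+2|y|^p\ge1+\tfrac34|y|\ge\tfrac{11}{8}>e^{1/4}\ge e^{D_t}.$$

This proves (4). The quantities $A$, $\sigma_t$ and $\tau$ are $\mathcal F_{t-1}$-measurable, and $\sigma_t\ge\nu_t$. Therefore $\mathbb E[Ay\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|y|^p\mid\mathcal F_{t-1}]\le\tau^{-p}$. It follows that

$$\mathbb E[e^{D_t}\mid\mathcal F_{t-1}]\le1+2\tau^{-p}\le\exp(2\tau^{-p}).\qquad\square$$

### A.4 Proof of Lemma 1

Let $G_t\in\mathcal F_{t-1}$ be the event that $\Phi_s\le\beta_s^2$ for all $0\le s<t$. The event $G_1$ is certain, because $\Phi_0=\lambda\|\theta_*\|_2^2\le\beta_0^2$. Fix $n\in[T]$, take $K=20c_n\beta_n$, and define

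$$M_t=\mathbb 1_{G_t}\exp\Big(\frac{\Phi_t-\Phi_0}{K}-2\sum_{s=1}^t\tau_s^{-p}\Big),\qquad t\in[n].$$

Lemma 3 applies with this $K$ to every $t\le n$. Part (a) gives $M_1\le e^{1/4}$. For $t\ge2$ we have $M_t=M_{t-1}\mathbb 1_{G_t}\exp(D_t-2\tau_t^{-p})$, so part (b) gives $\mathbb E[M_t\mid\mathcal F_{t-1}]\le M_{t-1}$. Thus $\mathbb E[M_n]\le e^{1/4}$.

Suppose that the bound first fails at time $n$, meaning that $G_n$ holds and $\Phi_n>\beta_n^2$. Then

$$\Phi_n-\Phi_0>\beta_n^2-\beta_0^2\ge\beta_n(\beta_n-\beta_0)=107\Lambda c_n\beta_n\ge5\Lambda K,$$

and Lemma 2 gives $M_n\ge e^{3\Lambda}$. By Markov's inequality, this has probability at most $e^{1/4-3\Lambda}\le e^{-\Lambda}\le\delta/T$. Summing over $n\in[T]$ proves the lemma. $\square$

## Appendix B. Regret Analysis

### B.1 Proof of Theorem 1

Work on the event of Lemma 1, which has probability at least $1-\delta\ge1-1/T$. For every $\mathbf x\in\mathcal X_t$, Cauchy–Schwarz and the choice of $X_t$ give

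$$\mathbf x^\top\theta_*\le\mathbf x^\top\hat\theta_t+\beta_{t-1}\|\mathbf x\|_{V_{t-1}^{-1}}\le X_t^\top\hat\theta_t+\beta_{t-1}\|X_t\|_{V_{t-1}^{-1}}\le X_t^\top\theta_*+2\beta_{t-1}\|X_t\|_{V_{t-1}^{-1}}.$$

The first round costs at most $2LS$, so

$$\mathrm{Reg}_T\le2LS+2\beta_T\sum_{t=2}^T\|X_t\|_{V_{t-1}^{-1}}.$$

If $\sigma_t=\max\{\nu_t,\sigma_{\min}\}$, we use $\|X_t\|_{V_{t-1}^{-1}}=2\sigma_tw_t$. Otherwise the last entry of (2) attains the maximum, so $4w_t^2=c_t/\beta_{t-1}\ge c_t/\beta_t\ge\tau_0/\beta_1$, and we use $\|X_t\|_{V_{t-1}^{-1}}\le L/\sqrt d$. In either case,

$$\|X_t\|_{V_{t-1}^{-1}}\le2\max\{\nu_t,\sigma_{\min}\}\,w_t+\frac{4L\beta_1}{\tau_0\sqrt d}\,w_t^2 .$$

By (5) and Lemma 2, $\sum_{t=2}^Tw_t^2\le2\sum_{t=2}^Th_t^2\le2\kappa$. Cauchy–Schwarz, together with $T\sigma_{\min}^2=1$ and $\beta_T\le\beta_1T^a$, now gives

$$\mathrm{Reg}_T\le2LS+4\beta_1T^a\sqrt{2\kappa\Big(1+\sum_{t=1}^T\nu_t^2\Big)}+16L\beta_1^2T^a\frac{\kappa}{\tau_0\sqrt d}. \tag{8}$$

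It remains to read off the order. We have $\Lambda=\log(16T^3)$ and $\kappa\le d\log(1+L^2T^2)$. Since $\Lambda\tau_0=\sqrt{2\kappa}\,(\log3T)^a\Lambda^{1/2-a}$ and $1\le\log3T\le\Lambda$,

$$\sqrt{2\kappa}\le\Lambda\tau_0\le\sqrt{2\kappa\Lambda}.$$

The upper bound gives $\beta_1=\widetilde{\mathcal O}(\sqrt d)$. The lower bound gives $\kappa/(\tau_0\sqrt d)\le\Lambda\sqrt{\kappa/d}=\widetilde{\mathcal O}(1)$. Hence (8) is $\widetilde{\mathcal O}\big(dT^a\sqrt{\sum_t\nu_t^2}+dT^a\big)$. $\square$

### B.2 Proof of Corollary 1

Section 3.1 only requires $\nu_t^p$ to bound the conditional moment from above. Apply Theorem 1 with $\nu_t=\nu$, and use $a+\frac12=\frac1{1+\epsilon}$. $\square$
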